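# THE APPROXIMATION THRESHOLD OF THE DANTZIG SELECTOR IN COX'S PROPORTIONAL HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Survival Dantzig Selector is the coefficient vector of smallest $L_1$ norm whose partial likelihood score lies in a given cube. Unlike its counterpart in linear regression, it is defined by a nonconvex program. We determine how closely it can be computed. Suppose that the cube may be enlarged by a factor $\kappa$ and the optimal norm exceeded by a factor $\rho$. When $(\kappa-1)(\rho-1)\ge 2$, a single LASSO fit meets both requirements on every data set. We prove that the problem is NP-hard whenever $(\kappa-1)(\rho-1)<2$, so that the LASSO is an optimal polynomial-time approximation of the Dantzig selector along the whole trade-off curve. The threshold is the same for uncensored data, and for samples from a correctly specified model with one active covariate. We also give an algorithm that crosses the threshold in time exponential in $B^2\log n\log p$, where $B$ is the $L_1$ norm of the selector after the covariates are scaled to $[-1,1]$. Under the exponential time hypothesis, the power of $B$ cannot be lowered.

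*Some key words:* DANTZIG SELECTOR; LASSO; PROPORTIONAL HAZARDS MODEL; PARTIAL LIKELIHOOD; HARDNESS OF APPROXIMATION; LABEL COVER.

## 1 Introduction

In a survival study with many covariates, a variable selection method must be computable as well as accurate. In linear regression the Dantzig selector of Candès and Tao (2007) is both, since it solves a linear program. Its relation to the LASSO is also well understood there: the two estimators obey parallel risk bounds (Bickel et al. (2009)) and coincide under conditions on the design (Meinshausen et al. (2007); James et al. (2009)).

James and Radchenko (2009) extended the selector to generalized linear models. Antoniadis et al. (2010) extended it to Cox's model, where they called it the Survival Dantzig Selector (SDS). Fujimori and Nishiyama (2017) proved consistency of the SDS under weaker matrix conditions, following the analysis by Huang et al. (2013) of the LASSO of Tibshirani (1997). The theory of the SDS concerns the global solution of a program with nonlinear constraints. Antoniadis et al. (2010) proposed to compute it by a sequence of linear programs. They left open whether this iteration reaches the global solution, whether solution paths can be computed quickly, and how the SDS is connected with the LASSO.

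We ask a quantitative question that bears on all three points. *If the LASSO is regarded as an algorithm for approximating the SDS, can any efficient algorithm do better?* We allow the score constraint to be violated by a factor $\kappa$ and the optimal norm to be exceeded by a factor $\rho$. A familiar inequality shows that the LASSO achieves $\rho=(\kappa+1)/(\kappa-1)$. This looks like a crude bound, since it uses only convexity, and in linear regression $\kappa=\rho=1$ is attainable. Our main result is that in Cox's model it cannot be improved for any $\kappa$, unless P = NP. We then determine, up to lower-order factors in the exponent, how the cost of doing better grows with the size of the fitted coefficients.

Classical hardness results for sparse estimation derive their difficulty from a nonconvex penalty (Natarajan (1995); Chen et al. (2017)). Here both the loss and the norm are convex. To our knowledge, no approximation threshold has previously been established for an estimator of Dantzig type.

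Section 2 fixes the notation and states the results from complexity theory that we use. Section 3 contains the threshold and the algorithm. Section 4 treats uncensored data and data sampled from the model, and Section 5 concludes. All proofs are in Section 6.

## 2 Notation and preliminaries

The data are $(\tilde X_i,D_i,\mathbf z_i)$, $i=1,\dots,n$, where $\tilde X_i$ is an observation time, $D_i$ indicates a failure, and $\mathbf z_i^T$ is the $i$th row of the $n\times p$ matrix $Z$. There are no tied failure times. Put $C=\max_{i,j}|Z_{ij}|$ and let $\mathcal R_k=\{i:\tilde X_i\ge\tilde X_k\}$. The negative partial loglikelihood and the risk-set weights are

$$f(\beta)=\frac1n\sum_{k:D_k=1}\Big\{\log\sum_{i\in\mathcal R_k}e^{\mathbf z_i^T\beta}-\mathbf z_k^T\beta\Big\},\qquad w_{ki}(\beta)=\frac{e^{\mathbf z_i^T\beta}}{\sum_{l\in\mathcal R_k}e^{\mathbf z_l^T\beta}}.$$

The function $f$ is convex and nonnegative, and $f(0)\le\log n$. The score is $U=-\nabla f$. The information matrix $J=\nabla^2f$ is $1/n$ times the sum of the covariance matrices of $\mathbf z_i$ under the weights $w_{k\cdot}(\beta)$, so its entries are bounded by $C^2$.

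For $\gamma>0$, an SDS is a vector $\hat\beta$ that attains

$$\Delta(\gamma)=\min\{\|\beta\|_1:\ \|U(\beta)\|_\infty\le\gamma\}.\tag{1}$$

A LASSO estimator with penalty $\lambda$ minimizes $f(\beta)+\lambda\|\beta\|_1$. For $\lambda=\gamma$ it is feasible in (1), so an SDS exists. If $\|U(0)\|_\infty\le\gamma$, the SDS is zero; our algorithms test for this case first. Otherwise the bound on $J$ and comparison with the LASSO give

$$0<R_0:=\frac{\|U(0)\|_\infty-\gamma}{C^2}\le\Delta(\gamma)\le\frac{f(0)}{\gamma}.\tag{2}$$

We write $B=C\Delta(\gamma)$. This number bounds the fitted log relative risks $|\mathbf z_i^T\hat\beta|$, and is unchanged when $Z$ and $\gamma$ are multiplied by a common factor.

**Definition 2.1** *For $\kappa,\rho\ge1$, a vector $\beta$ is a $(\kappa,\rho)$-approximation of the SDS if*

$$\|U(\beta)\|_\infty\le\kappa\gamma\quad\text{and}\quad\|\beta\|_1\le\rho\,\Delta(\gamma).$$

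Throughout, $\kappa$ and $\rho$ are fixed rational numbers and

$$\theta=(\kappa-1)(\rho-1).$$

An algorithm receives rational $Z$ and $\gamma$, the indicators $D_i$, and the ordering of the observation times. The length of this input is denoted by $L$. A *$\delta$-minimizer* of a function is a point whose value is within $\delta$ of the minimum. For a convex Lipschitz function that can be evaluated efficiently to any precision, the ellipsoid method finds a $\delta$-minimizer over a rational polytope. Its running time is polynomial in the size of the polytope, $\log(1/\delta)$ and the logarithm of the Lipschitz constant (Grötschel et al. (1988)).

A *Label Cover* instance consists of a bipartite multigraph with $m$ edges, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling assigns elements of $\Sigma$ to the left vertices and elements of $\Sigma'$ to the right vertices. It satisfies $e$ if $\pi_e$ maps the left label to the right label. The *value* of the instance is the largest fraction of edges satisfied by one labelling.

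**Theorem 2.1** (Moshkovitz and Raz (2010)) *For each fixed $\varepsilon>0$, a 3SAT formula of size $\nu$ can be transformed in polynomial time into a Label Cover instance with $m=\nu^{1+o(1)}$ edges and alphabets depending only on $\varepsilon$. Its value is $1$ if the formula is satisfiable and at most $\varepsilon$ otherwise.*

Some statements assume the exponential time hypothesis (ETH). We use only its consequence that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. (2001)).

## 3 Approximating the Dantzig selector for Cox's regression model

### 3.1 The LASSO as an approximation

The following bound is essentially known. It is the basic inequality for the LASSO (Huang et al. (2013), Lemma 3.1), applied with the SDS in place of the true parameter.

**Proposition 3.1** *For every data set and every $\kappa>1$, a LASSO estimator with penalty $\kappa\gamma$ is a $\big(\kappa,\frac{\kappa+1}{\kappa-1}\big)$-approximation of the SDS. If $\theta>2$, a $(\kappa,\rho)$-approximation can be computed in polynomial time.*

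Thus the LASSO attains the curve $\theta=2$. The strict inequality in the second statement only leaves room for rounding errors.

### 3.2 Optimality of the LASSO

We now state our main result.

**Theorem 3.1** *Let $\kappa,\rho\ge1$ and $(\kappa-1)(\rho-1)<2$.*

*(i) Given a data set and rational numbers $\gamma,R>0$, it is NP-hard to distinguish $\Delta(\gamma)\le R$ from $\Delta(\kappa\gamma)>\rho R$. Hence, unless P = NP, no polynomial-time algorithm computes a $(\kappa,\rho)$-approximation of the SDS.*

*(ii) Assume ETH and let $0<\eta<1$. No algorithm computes a $(\kappa,\rho)$-approximation in time $\exp\{O(B^{2-\eta})\}L^{O(1)}$. Nor can one be computed in polynomial time on the data sets with $B\le(\log n)^{1/2+\eta}$.*

**Remark 3.1** The case $\kappa=1$ says that, if the score constraint is respected, the norm of the SDS cannot be approximated within any constant factor. The case $\rho=1$ says that its norm cannot be matched even when the constraint is relaxed by an arbitrary constant factor. These limits apply to every polynomial-time implementation of iterated linear programming or of path following. Rescaling and adding zero columns shows that they hold with $C=1$ and $p>n$.

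The constant can be seen in two dimensions. For $1<\kappa<\mu$, consider the loss

$$\max\{\mu+1-\mu(x_1+x_2),\ x_1-x_2\},\qquad x_1,x_2\ge0.$$

Its two pieces meet on the segment from $(1,0)$ to $(0,\frac{\mu+1}{\mu-1})$, where the sup-norm of the gradient drops from $\mu$ to $1$. The Dantzig criterion at level $1$ chooses the first endpoint, and the LASSO with penalty $\kappa$ chooses the second. In the proof, the two coordinate directions are replaced by the labellings of a Label Cover instance. A labelling that satisfies every edge behaves like the first endpoint, and one that satisfies almost none behaves like the second.

### 3.3 An algorithm for crossing the threshold

We next show that the power of $B$ in Theorem 3.1(ii) is the right one. The algorithm is a LASSO whose penalty is centred at a suitable point. To find that point, it covers an $L_1$ ball by cells on which $f$ is nearly quadratic. The covering uses Maurey's sampling argument (Pisier (1981)), as do the approximation schemes for games of Lipton et al. (2003) and Barman (2018). The comparison of information matrices within a cell follows Hjort and Pollard (1993) and Huang et al. (2013).

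Let $0<\theta\le2$ and fix a rational $\eta$ with $\theta/1200\le\eta^2\le\theta/300$. Let $\mathcal W$ be the set of arrays $w=(w_{ki})$ that assign a probability vector on $\mathcal R_k$ to each failure $k$. Put

$$g(w)=\frac1n\sum_{k:D_k=1}\Big(\sum_{i\in\mathcal R_k}w_{ki}\mathbf z_i-\mathbf z_k\Big),\qquad\text{so that}\quad g(w(\beta))=\nabla f(\beta).$$

The algorithm runs through the radii $R=R_0\{2\rho/(1+\rho)\}^j$, $j=0,1,\dots$. For each radius it takes an integer $s>32C^2R^2\log(2n)/\eta^2$, within $2$ of this bound. For every average $c$ of $s$ vectors from $\{0,\pm R\mathbf e_1,\dots,\pm R\mathbf e_p\}$, it forms the cell

$$P=\{\beta:\ \|\beta\|_1\le R,\ \|Z(\beta-c)\|_\infty\le\eta/4\}$$

and performs the following steps.

1. Find a $\gamma R$-minimizer $\bar\beta$ of $f$ over $P$. With $\bar w=w(\bar\beta)$ and $\bar{\mathbf z}_k=\sum_i\bar w_{ki}\mathbf z_i$, define
$$(Ah)_{ki}=\bar w_{ki}(\mathbf z_i-\bar{\mathbf z}_k)^Th,\qquad \|v\|_*^2=\frac1n\sum_{k,i}\frac{v_{ki}^2}{\bar w_{ki}}.$$

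2. Over $\beta\in P$ and $w\in\mathcal W$ with $\|g(w)\|_\infty\le\gamma$, find an $\eta\sqrt{\gamma R}$-minimizer $(\tilde\beta,\tilde w)$ of
$$Q(\beta,w)=\|w-\bar w-A(\beta-\bar\beta)\|_*+\eta\|A(\beta-\bar\beta)\|_*.$$

3. Find a $\delta$-minimizer $b$ of $f(b)+\frac{\kappa+1}{2}\gamma\|b-\tilde\beta\|_1$, where $\delta=\min\{\eta^2\gamma R,\ (\kappa-1)^2\gamma^2/(8C^2)\}$.

4. If $\|b\|_1\le(1+\rho)R/2$, return $b$ and stop.

All three programs are convex. The second is feasible, because putting all the weight on the failing subject gives $g(w)=0$.

**Theorem 3.2** *For every data set, the algorithm returns a $(\kappa,\rho)$-approximation of the SDS in time*

$$(2p)^{O(1+B^2\log(2n)/\theta)}\,L^{O(1)}.$$

**Remark 3.2** Suppose that the data follow Cox's model with parameter $\beta_0$ and covariates bounded by $C_0$, and let $\gamma=2C_0\sqrt{2(1+a)(\log p)/n}$ with $a>0$. By Lemma 3.3 of Huang et al. (2013), $\|U(\beta_0)\|_\infty\le\gamma$ with probability at least $1-2p^{-a}$. On this event $B\le C_0\|\beta_0\|_1$. If the latter is bounded and $p$ is polynomial in $n$, then for any fixed $\kappa,\rho>1$ the running time is $n^{O(\log n)}L^{O(1)}$. No condition on the information matrix is needed.

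## 4 Uncensored data and data sampled from the model

The data sets constructed for Theorem 3.1 contain a single failure. The next two results show that the threshold does not depend on this feature.

**Theorem 4.1** *Theorem 3.1(i) remains true for data sets in which no observation is censored.*

For the second result we take the dimension and the tuning parameter considered by Antoniadis et al. (2010). Fix rational $\xi>1$ and $a>0$. Let $p=\lceil n^\xi\rceil$ and let $\gamma$ be $\sqrt{(1+a)(\log p)/n}$, rounded to a rational number. Let $\mathcal M_n$ be the class of Cox models with rational covariates in $[-1,1]^p$, constant baseline hazard $\log2$, censoring at time $1$, and exactly one nonzero regression coefficient.

**Theorem 4.2** *Let $\kappa,\rho\ge1$ and $\theta<2$. Suppose that a randomized polynomial-time algorithm, given $n$ independent observations from any model in $\mathcal M_n$, returns a $(\kappa,\rho)$-approximation with probability at least $2/3$ for all large $n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

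The probability refers to both the sample and the algorithm. In the models used in the proof, failures are rare and the nonzero coefficient grows with $n$, which is consistent with Remark 3.2.

## 5 Conclusions

In Cox's model the LASSO approximates the Dantzig selector along the curve $(\kappa-1)(\rho-1)=2$, and no polynomial-time algorithm has a better guarantee unless P = NP. Below the curve, the cost is exponential in $B^2$ up to lower-order factors in the exponent, assuming ETH.

These are worst-case statements about computing a specified estimator. They do not prevent efficient estimation of $\beta_0$, which the LASSO achieves under compatibility conditions (Huang et al. (2013)), and our hard instances are not claimed to satisfy such conditions. We do not know whether the time $n^{O(\log n)}$ in Remark 3.2 can be made polynomial for bounded $B$.

## 6 Appendix: Proofs

For a convex function $\Phi:\mathbb R^d\to\mathbb R$, call $u$ *$\gamma$-stationary* if

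$$\Phi(u')\ge\Phi(u)-\gamma\|u'-u\|_1\quad\text{for all }u'.$$

By convexity this property is local. For differentiable $\Phi$ it is equivalent to $\|\nabla\Phi(u)\|_\infty\le\gamma$. Let $\Delta_\Phi(\gamma)$ be the smallest $L_1$ norm of a $\gamma$-stationary point, or $+\infty$ if there is none, so that $\Delta_f=\Delta$. We write $\operatorname{osc}$ for the supremum of a function minus its infimum.

The first lemma is the variational principle of Brøndsted and Rockafellar (1965) and Ekeland (1974), in the form that we need.

**Lemma 6.1** *(i) Suppose that $\Phi(b)\ge\Phi(u)-\gamma\|b-u\|_1-\omega$ for all $b$, and let $\lambda>\gamma$. Then $\Phi+\lambda\|\cdot-u\|_1$ has a minimizer, and every minimizer is $\lambda$-stationary for $\Phi$. Every $\delta$-minimizer $b$ satisfies $\|b-u\|_1\le(\omega+\delta)/(\lambda-\gamma)$.*

*(ii) If $\Phi$ and $F$ are convex and $\operatorname{osc}(\Phi-F)\le\varepsilon^2$, then $\Delta_\Phi(\gamma+\varepsilon)\le\Delta_F(\gamma)+\varepsilon$.*

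**Proof.** The objective in (i) is at least $\Phi(u)-\omega+(\lambda-\gamma)\|b-u\|_1$, and equals $\Phi(u)$ at $u$. This gives existence and the distance bound. Stationarity follows from the triangle inequality. For (ii), a $\gamma$-stationary point of $F$ satisfies the hypothesis of (i) with $\omega=\varepsilon^2$. Take $\lambda=\gamma+\varepsilon$ and $\delta=0$. ∎

**Lemma 6.2** *For any $u$, a $\delta$-minimizer $b$ of $f+\lambda\|\cdot-u\|_1$ satisfies $\|U(b)\|_\infty\le\lambda+C\sqrt{2\delta}$.*

**Proof.** Suppose that $|U_j(b)|=\lambda+t$ with $t>0$. Since $J_{jj}\le C^2$, moving $b_j$ by $t/C^2$ in the direction of $U_j(b)$ lowers the objective by at least $t^2/(2C^2)$. This is at most $\delta$. ∎

**Proof of Proposition 3.1.** Let $\lambda>\gamma$ and let $b$ be a $\delta$-minimizer of $f+\lambda\|\cdot\|_1$. As $\hat\beta$ is $\gamma$-stationary,

$$\lambda\|b\|_1-\lambda\Delta(\gamma)-\delta\le f(\hat\beta)-f(b)\le\gamma\|b\|_1+\gamma\Delta(\gamma).$$

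Hence $(\lambda-\gamma)\|b\|_1\le(\lambda+\gamma)\Delta(\gamma)+\delta$. With Lemma 6.2 and $\delta=0$, this proves the first statement.

If $\theta>2$, take $\lambda=\kappa'\gamma$, where $1<\kappa'<\kappa$ and $(\kappa'+1)/(\kappa'-1)<\rho$. By (2) and Lemma 6.2, a tolerance $\delta$ with polynomially many digits suffices. The minimization can be restricted to a ball of radius $n/\lambda$, so the ellipsoid method applies. ∎

We now prepare the hardness proofs. Given $\kappa,\rho$ with $\theta<2$, fix rational $\kappa_1>\kappa$ and $\rho_1>\rho$ with $(\kappa_1-1)(\rho_1-1)<2$. This inequality reads $(\kappa_1-1)\rho_1<\kappa_1+1$, so there are rational $\mu>\kappa_1$ and $\alpha>0$ with $(\mu-1)(\rho_1+\alpha)<\mu+1$. Fix a rational $\varepsilon\in(0,1/6]$ so small that

$$(\mu-1+2\varepsilon)(\rho_1+\alpha)\le\mu+1,\qquad \kappa_1\{\alpha+2\varepsilon(2\rho_1+\alpha)\}<\mu\alpha,\tag{3}$$

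$$\kappa(1+6\varepsilon)\le\kappa_1-\varepsilon,\qquad\rho(1+6\varepsilon)<\rho_1-\varepsilon.\tag{4}$$

Take a Label Cover instance from Theorem 2.1 with this $\varepsilon$. Call it *positive* if its value is $1$ and *negative* if its value is at most $\varepsilon$. Constants below may depend on the numbers just fixed, but not on the instance.

We say that a convex function $F$ has the *gap property* if $\Delta_F(1)\le1+2\varepsilon$ in the positive case and $\Delta_F(\kappa_1)\ge\rho_1$ in the negative case. This depends only on the restriction of $F$ to the open ball $\|u\|_1<\rho_1$. Suppose that $F$ has the gap property, that $\Phi$ is convex, and that $\operatorname{osc}(\Phi-F)\le\varepsilon^2$. Then (4) and Lemma 6.1(ii), used in both directions, give

$$\begin{aligned}\Delta_\Phi(1+\varepsilon)&\le1+3\varepsilon&&\text{in the positive case},\\ \Delta_\Phi(\kappa(1+6\varepsilon))&>\rho(1+6\varepsilon)&&\text{in the negative case}.\end{aligned}\tag{5}$$

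**Lemma 6.3** *One can compute in polynomial time affine functions $\ell_0,\ell_1$ and linear forms $v_j$, on a space of dimension $O(m)$, with the following properties.*

*(a) All linear coefficients are $O(\sqrt m)$. The constant terms of $\ell_0$ and $\ell_1$ are positive and do not depend on the instance. Moreover, $\ell_0(u)>\rho_1-\|u\|_1$ whenever $\|u\|_1<\rho_1$.*

*(b) The function $F_0=\max(\ell_0,\ell_1)+V$ has the gap property, both for $V=\max_j(v_j)_+$ and for $V=\sum_j(v_j)_+$.*

**Proof.** *Step 1: a cone of fractional labellings.* Let $q=|\Sigma|$ and let $N$ be the least power of $4$ with $N\ge m(q+1)$. A vector $y\in\mathbb R^N$ has coordinates $x_{e,a}$ and $t_e$, for edges $e$ and labels $a\in\Sigma$. Its remaining coordinates are padding. Let $E(e)$ be the set of edges with the same right end as $e$. For $b\in\Sigma'$, define the linear forms

$$s_e=\sum_ax_{e,a},\qquad s=\sum_es_e,\qquad\phi_{e,b}=\frac1{|E(e)|}\sum_{e'\in E(e)}\ \sum_{a:\pi_{e'}(a)=b}x_{e',a}.$$

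Let $K$ be the cone on which the padding vanishes and the following constraints hold:

- $x_{e,a}\ge0$, and $x_{e,a}=x_{e',a}$ whenever $e$ and $e'$ have the same left end;
- $s_e=s_{e'}$ for all $e,e'$;
- $\varepsilon\phi_{e,b}\le t_e\le\varepsilon s_e$ for all $e,b$.

Thus $K=\{y:c^Ty\le0\text{ for all }c\in\mathcal C\}$, where $\mathcal C$ has polynomial size and $\|c\|_1\le2q$. On $K$, every coordinate lies in $[0,s/m]$ and $\sum_et_e\le\varepsilon s$. The first two groups of constraints imply $0\le\phi_{e,b}\le s_e$, so the third can always be met.

In the negative case,

$$\sum_e\max_b\phi_{e,b}\le\varepsilon s\quad\text{on }K.\tag{6}$$

To see this, suppose $s>0$. Give the left end of $e$ the random label $a$ with probability $mx_{e,a}/s$, and give each right vertex a label that maximizes $\phi_{e,b}$. The expected fraction of satisfied edges is $s^{-1}\sum_e\max_b\phi_{e,b}$, and it cannot exceed $\varepsilon$.

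We also need an error bound of the type of Hoffman (1952), with a constant $c_1$ that depends only on $q$. For $\delta\ge0$,

$$\max_{c\in\mathcal C}c^Ty\le\delta\quad\Longrightarrow\quad\|y-y'\|_\infty\le c_1\delta\ \text{ for some }y'\in K.\tag{7}$$

To construct $y'$, set the padding to zero. At each left vertex choose one edge $e$, and copy the positive part of the row $x_{e,\cdot}$ to all edges at that vertex. This moves each coordinate by at most $2\delta$, and the row sums now differ by at most $(4q+1)\delta$. Raise them to their maximum by increasing the coordinate of one fixed label. In total, each $s_e$ and $\phi_{e,b}$ has changed by at most $q(4q+3)\delta$. Hence $t_e$ can be moved into its permitted interval by a change of at most $\{1+q(4q+3)\}\delta$. This proves (7).

*Step 2: a rotated copy.* This step will keep the coefficients of order $\sqrt m$ rather than $m$. The matrix

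$$H_1=\frac12\begin{pmatrix}1&-1&-1&-1\\1&1&-1&1\\1&1&1&-1\\1&-1&1&1\end{pmatrix}$$

is orthogonal and satisfies $H_1^2=H_1-I$. Its Kronecker power $H$ of order $N$ is therefore orthogonal, and all entries of both $H$ and $H^2$ are $\pm N^{-1/2}$. Put $\Lambda=4(q+1)/\varepsilon$ and

$$\mathcal K=\{u=(y,\tilde y)\in\mathbb R^{2N}:\ y\in K,\ y=\Lambda H\tilde y\}.$$

On $\mathcal K$ we have $\|\tilde y\|_1\le\sqrt N\|y\|_2/\Lambda\le Ns/(m\Lambda)\le\varepsilon s$. Thus, on $\mathcal K$, the coordinates other than $x$ have total $L_1$ norm at most $2\varepsilon s$.

*Step 3: the gap on $\mathcal K$.* Define

$$\ell_0=\mu\rho_1+\mu+1-\mu s,\qquad\ell_1=\mu\rho_1-s+\frac2\varepsilon\sum_et_e,\qquad G=\max(\ell_0,\ell_1).$$

Since $s\le\|u\|_1$ and $\mu>1$, these functions satisfy (a).

In the positive case, take a labelling that satisfies every edge. Let $u^*\in\mathcal K$ have $t_e=\varepsilon/m$, with $x_{e,a}=1/m$ when $a$ is the left label of $e$ and $x_{e,a}=0$ otherwise. Then $\|u^*\|_1\le1+2\varepsilon$ and $\ell_0(u^*)=\ell_1(u^*)=\mu\rho_1+1$. Writing $b(e)$ for the right label of $e$, consider

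$$\ell=\mu\rho_1-s+2\sum_e\phi_{e,b(e)}=\mu\rho_1+\sum_{e,a}\big(2\,\mathbf I[\pi_e(a)=b(e)]-1\big)x_{e,a}.$$

On $\mathcal K$ we have $\ell\le\ell_1\le G$, with equality at $u^*$. The linear coefficients of $\ell$ are $0$ or $\pm1$, so

$$G(u)\ge G(u^*)-\|u-u^*\|_1\quad\text{for all }u\in\mathcal K.\tag{8}$$

In the negative case, let $u\in\mathcal K$ and $\|u\|_1<\rho_1$. Define $u'\in\mathcal K$ by $x'_{e,a}=x_{e,a}+\alpha/(mq)$ and $t'_e=\varepsilon\max_b\phi_{e,b}(x')$. Then $s'=s+\alpha<\rho_1+\alpha$. By (6) and (3),

$$\ell_1(u')\le\mu\rho_1-(1-2\varepsilon)s'\le\ell_0(u').$$

Step 2 gives $\|u-u'\|_1\le\alpha+2\varepsilon(2\rho_1+\alpha)$. Using (3) again,

$$G(u)-G(u')\ge\ell_0(u)-\ell_0(u')=\mu\alpha>\kappa_1\|u-u'\|_1.\tag{9}$$

*Step 4: an exact penalty.* Consider the linear forms $N\Lambda c^TH\tilde y$ for $c\in\mathcal C$, together with the coordinates of $\pm N(Hy-\Lambda H^2\tilde y)$. Their coefficients are $O(\sqrt N)$. The maximum $V_0$ of their positive parts vanishes exactly on $\mathcal K$.

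Given any $u=(y,\tilde y)$, put $y^1=\Lambda H\tilde y$. Then

$$\|y-y^1\|_1\le\sqrt N\|H(y-y^1)\|_2\le N\|H(y-y^1)\|_\infty\le V_0(u).$$

By (7), some $y'\in K$ satisfies $\|y^1-y'\|_\infty\le c_1V_0(u)/N$. For $\tilde y'=H^Ty'/\Lambda$ we obtain $\|\tilde y-\tilde y'\|_1\le\sqrt N\|y^1-y'\|_2/\Lambda\le c_1V_0(u)$. Hence $u'=(y',\tilde y')$ belongs to $\mathcal K$, and $\|u-u'\|_1\le(1+2c_1)V_0(u)$.

The function $G$ is Lipschitz for the $L_1$ norm with constant $c_2=\max(\mu,2/\varepsilon)$. Let the $v_j$ be the forms above multiplied by $(1+2c_1)(c_2+\kappa_1+1)$. For either choice of $V$, we have $F_0=G$ on $\mathcal K$ and

$$F_0(u)\ge F_0(u')+(\kappa_1+1)\|u-u'\|_1.\tag{10}$$

In the positive case, (8), (10) and the triangle inequality show that $u^*$ is $1$-stationary for $F_0$. In the negative case, (10) shows that every $\kappa_1$-stationary point lies in $\mathcal K$, and (9) shows that its norm is at least $\rho_1$. ∎

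**Proof of Theorem 3.1.** Take $V=\max_j(v_j)_+$ and $F=\max(0,F_0)$. By Lemma 6.3(a), $F=F_0$ on the open ball of radius $\rho_1$, so $F$ has the gap property. We can write

$$F(u)=\max_{0\le k\le r}(\mathbf a_k^Tu+b_k),\qquad\mathbf a_0=0,\quad b_0=0,\tag{11}$$

with $r$ polynomial in $m$, $\|\mathbf a_k\|_\infty=O(\sqrt m)$ and $0\le b_k=O(1)$.

Cox's model has no intercepts, so we represent the $b_k$ by group sizes. Choose an integer $T=O(\log m)$ with $T\ge\varepsilon^{-2}\log\{16(r+1)\}$, and integers $n_k\in[e^{Tb_k}/2,\,e^{Tb_k}]$. These integers are polynomial in $m$, and $n_0=1$. The data set has $n_k$ subjects with covariate $\mathbf a_k$. The subject of type $0$ fails at time $1$, and all the others are censored later. Then

$$\Phi(u):=\frac nTf(Tu)=\frac1T\log\sum_kn_ke^{T\mathbf a_k^Tu}$$

lies between $F(u)-T^{-1}\log2$ and $F(u)+T^{-1}\log(r+1)$, so (5) applies.

Since $\nabla\Phi(u)=-nU(Tu)$, we have $\Delta(t/n)=T\Delta_\Phi(t)$ for all $t>0$. Put $\gamma=(1+\varepsilon)/n$ and $R=(1+6\varepsilon)T$. Then $\Delta(\gamma)\le R$ in the positive case, and $\Delta(\kappa\gamma)>\rho R$ in the negative case. A $(\kappa,\rho)$-approximation has norm at most $\rho R$ in the first case and greater than $\rho R$ in the second. This proves (i).

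Here $f(0)=(\log n)/n$, so (2) gives $\Delta(\gamma)\le\log n=O(\log m)$. Therefore $B=O(\sqrt m\log m)\le\nu^{1/2+o(1)}$. An algorithm with running time $\exp\{O(B^{2-\eta})\}L^{O(1)}$ would decide 3SAT in time $2^{o(\nu)}$.

Finally, choose $\eta'>0$ with $(1-\eta')(1/2+\eta)>1/2$. Add subjects with zero covariates, censored before time $1$, until $n$ is of order $\exp(\nu^{1-\eta'})$, and keep $\gamma=(1+\varepsilon)/n$. This changes neither $nf$ nor $B$. For large $\nu$ we now have $B\le(\log n)^{1/2+\eta}$, while time polynomial in $L$ is still $2^{o(\nu)}$. This proves (ii). ∎

**Proof of Theorem 3.2.** By Lemma 6.2, every vector $b$ found in step 3 satisfies $\|U(b)\|_\infty\le\kappa\gamma$. Let $R$ be the first radius with $R\ge\Delta(\gamma)$. By (2), $R\le2\rho\Delta(\gamma)/(1+\rho)$. Any vector returned at this radius or an earlier one is therefore a $(\kappa,\rho)$-approximation. We show that some cell at radius $R$ passes the test in step 4.

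Draw $s$ independent vectors, each equal to $R\operatorname{sign}(\hat\beta_j)\mathbf e_j$ with probability $|\hat\beta_j|/R$ and to zero with the remaining probability. For their average $c$, Hoeffding's inequality gives

$$\mathbb P\{\|Z(c-\hat\beta)\|_\infty>\eta/4\}\le2n\exp\{-s\eta^2/(32C^2R^2)\}<1.$$

Hence some cell $P$ contains $\hat\beta$. We work in this cell.

For $\beta\in P$ and $h=\beta-\bar\beta$ we have $\|Zh\|_\infty\le\eta/2$. We claim that

$$w_{ki}(\beta)\ge e^{-\eta}\bar w_{ki},\qquad\|w(\beta)-\bar w-Ah\|_*\le\eta\|Ah\|_*.\tag{12}$$

The first inequality follows from the definition of the weights. For the second, fix $k$ and regard $Y=(\mathbf z_i-\bar{\mathbf z}_k)^Th$ as a random variable under $\bar w_{k\cdot}$. It has mean zero and $|Y|\le\eta\le1/3$. With $\Psi=e^Y-1-Y$, we have $0\le\Psi\le\frac34Y^2$ and

$$\frac{w_{ki}(\beta)}{\bar w_{ki}}-1-Y=\frac{\Psi-\mathbb E\Psi-Y\,\mathbb E\Psi}{1+\mathbb E\Psi}.$$

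The $L_2$ norm of the right side is at most $\frac34(\eta+\eta^2)(\mathbb EY^2)^{1/2}\le\eta(\mathbb EY^2)^{1/2}$. Squaring and summing over $k$ proves (12).

Put $\hat h=\hat\beta-\bar\beta$. By step 1 and the feasibility of $\hat\beta$,

$$f(\bar\beta)-f(\hat\beta)+\nabla f(\hat\beta)^T\hat h\le\gamma R+2\gamma R.$$

The left side equals $\frac12\hat h^TJ(\beta')\hat h$ for some $\beta'\in P$. A variance is the smallest mean squared deviation from a constant, so the first part of (12) gives $\hat h^TJ(\beta')\hat h\ge e^{-\eta}\|A\hat h\|_*^2$. Consequently $\|A\hat h\|_*^2\le6e^\eta\gamma R\le9\gamma R$.

The pair $(\hat\beta,w(\hat\beta))$ is feasible in step 2, and by (12) its objective value is at most $2\eta\|A\hat h\|_*\le6\eta\sqrt{\gamma R}$. Applying (12) at $\tilde\beta$ now yields

$$\|\tilde w-w(\tilde\beta)\|_*\le Q(\tilde\beta,\tilde w)\le7\eta\sqrt{\gamma R}.$$

Define $\Gamma(b)=n^{-1}\sum_{k,i}\tilde w_{ki}\log\{\tilde w_{ki}/w_{ki}(b)\}$, which is nonnegative. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so

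$$\Gamma(\tilde\beta)\le e^\eta\|\tilde w-w(\tilde\beta)\|_*^2\le69\eta^2\gamma R.$$

Substituting the definition of $w_{ki}(b)$ shows that $f(b)-g(\tilde w)^Tb-\Gamma(b)$ does not depend on $b$. As $\|g(\tilde w)\|_\infty\le\gamma$, it follows that

$$f(b)\ge f(\tilde\beta)-\gamma\|b-\tilde\beta\|_1-69\eta^2\gamma R\quad\text{for all }b.$$

By Lemma 6.1(i), the vector found in step 3 satisfies

$$\|b-\tilde\beta\|_1\le\frac{140\eta^2R}{\kappa-1}\le\frac{(\rho-1)R}2.$$

Since $\|\tilde\beta\|_1\le R$, it passes the test in step 4.

By (2), polynomially many radii are used, and each satisfies $CR\le2B$. Each has at most $(2p+1)^s$ cells, with $s=O(1+B^2\log(2n)/\theta)$. All weights $\bar w_{ki}$ are at least $e^{-4B}/n$, and the minimizers in step 3 lie within $L_1$ distance $f(\tilde\beta)/\gamma$ of $\tilde\beta$. Each convex program is thus solved in time polynomial in $L$ and $B$, which gives the stated bound. ∎

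**Proof of Theorem 4.1.** By Lemma 6.3, the function

$$F=(\ell_0)_++(\ell_1-\ell_0)_++\sum_j(v_j)_+$$

has the gap property. Write it as $F(u)=\sum_{k=1}^r(\mathbf a_k^Tu+b_k)_+$. We use one extra coefficient to supply the intercepts, and another to separate the subjects into pairs.

Let $\psi(t)=\log(1+e^t)$, $T=\lceil5r/\varepsilon^2\rceil$ and $R=(1+6\varepsilon)T$. Choose integers $e_k$ with $|e_k\log2-Tb_k|\le1$. Put

$$W=\Big(1+\sum_k|e_k|\Big)\Big(1+\max_k\|\mathbf a_k\|_\infty\Big),\qquad M=\lceil3W(\kappa_1+W)/\varepsilon\rceil,$$

$$h(\beta,\omega)=\sum_{k=1}^r\psi(\mathbf a_k^T\beta+e_k\omega)+M\{\psi(\omega)+2\psi(-\omega)\}.$$

If $|\omega-\log2|\le1/W$, then $|e_k\omega-Tb_k|\le2$. Since $0\le\psi(t)-t_+\le1$, the function $\Phi_\omega(u)=h(Tu,\omega)/T$ then has $\operatorname{osc}(\Phi_\omega-F)\le5r/T\le\varepsilon^2$, and so satisfies (5).

We have $|\partial_\omega h-M(3\psi'(\omega)-2)|\le W$. The increasing function $3\psi'-2$ vanishes at $\log2$ and has derivative at least $1/3$ within distance $1$ of that point. Hence

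$$|\partial_\omega h|\le\kappa_1\quad\Longrightarrow\quad|\omega-\log2|\le\varepsilon/W.\tag{13}$$

In the negative case, (13) and (5) give $\Delta_h(\kappa(1+6\varepsilon))>\rho R$.

In the positive case, (5) gives $\beta$ with $\|\beta\|_1\le(1+3\varepsilon)T$ and $\|\nabla_\beta h(\beta,\log2)\|_\infty\le1+\varepsilon$. Since $M>W$, some $\omega$ solves $\partial_\omega h(\beta,\omega)=0$. The mixed derivatives $\partial_\omega\partial_{\beta_j}h$ are bounded by $W$. By (13), the point $x^*=(\beta,\omega)$ therefore satisfies

$$\|\nabla h(x^*)\|_\infty\le1+2\varepsilon,\qquad\|x^*\|_1\le(1+3\varepsilon)T+1\le R-1.$$

Now write $h(x)=\sum_{j=1}^{r+3M}\psi(\mathbf d_j^Tx)$, and put $d=\max_j\|\mathbf d_j\|_\infty$ and $n=2(r+3M)$. Choose an integer $S$ of polynomial size such that

$$2d\kappa_1/S\le\varepsilon,\qquad(2d+nS)\,n^2e^{2dR-S}\le\varepsilon.$$

Subjects $2j-1$ and $2j$ form the $j$th pair and have covariates $(0,-jS)$ and $(\mathbf d_j,-jS)$. Subject $i$ fails at time $i$. Take $\gamma=(1+3\varepsilon)/n$.

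At a coefficient vector $(x,v)$, let $\chi$ be the sum, over all failures, of the risk-set weight given to later pairs. Conditioning each weight vector on the pair of the failing subject turns $n\nabla_xf$ into $\nabla h$. Therefore

$$\|n\nabla_xf-\nabla h\|_\infty\le2d\chi,\qquad S\chi\le|n\,\partial_vf|\le nS\chi.$$

At $(x^*,1)$ we have $\chi\le n^2e^{2dR-S}$. In the positive case this point is thus feasible, and $\Delta(\gamma)\le R$. Conversely, $\|U(x,v)\|_\infty\le\kappa\gamma$ implies $\chi\le\kappa_1/S$, and hence $\|\nabla h(x)\|_\infty\le\kappa(1+6\varepsilon)$. In the negative case this forces $\|x\|_1>\rho R$. ∎

**Proof of Theorem 4.2.** Take $V=\max_j(v_j)_+$, add a scalar variable $u_0$, and set

$$F(u,u_0)=\max\{0,\ F_0(u)-u_0\}.$$

By Lemma 6.3(a), $F=F_0(u)-u_0$ on the open ball of radius $\rho_1$. At any level of at least $1$, the point $(u,u_0)$ is stationary for $F_0(u)-u_0$ exactly when $u$ is stationary for $F_0$. So $F$ has the gap property. Write it in the form (11), where now the last coordinate of $\mathbf a_k$ is $-1$ for every $k\ge1$. Choose $T$ and $n_k$ as in the proof of Theorem 3.1, and put $n_*=\sum_kn_k$.

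Let $n$ be a sufficiently large fixed power of $m$, and choose a rational $\sigma$ with

$$1+3\varepsilon\le2n_*\gamma/\sigma\le1+4\varepsilon.$$

Since $\gamma=n^{-1/2+o(1)}$, the power can be chosen so that $n\ge n_*^3$, $\sigma\max_k\|\mathbf a_k\|_\infty\le1$, and $p$ exceeds the dimension of the $\mathbf a_k$.

A subject has type $k$ with probability $n_k/n_*$, and then has covariate $\sigma\mathbf a_k$, padded with zeros. The padding does not affect $\Delta$. The only nonzero coefficient of $\beta_0$ is $2(\log n)/\sigma$, in the position of $u_0$. This model belongs to $\mathcal M_n$. A subject of type $0$ fails by time $1$ with probability $1/2$, and any other subject with probability at most $n^{-2}$.

By Chebyshev's inequality and a union bound, the following hold with probability tending to one:

- only subjects of type $0$ fail;
- for every $k$, the number of subjects of type $k$ is within a factor $1\pm\varepsilon$ of $nn_k/n_*$;
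- the number $d$ of failures is within a factor $1\pm\varepsilon$ of $n/(2n_*)$.

On this event, the risk set of every failure contains between $nn_k/(4n_*)$ and $2nn_k/n_*$ subjects of type $k$. Hence $\Phi(x)=\frac n{dT}f(Tx/\sigma)$ satisfies

$$\operatorname{osc}(\Phi-F)\le T^{-1}\log\{16(r+1)\}\le\varepsilon^2.$$

Moreover, $\Delta(t)=(T/\sigma)\Delta_\Phi(nt/(d\sigma))$ for all $t>0$, and $1+\varepsilon\le n\gamma/(d\sigma)\le1+6\varepsilon$. With $R=(1+6\varepsilon)T/\sigma$, (5) gives $\Delta(\gamma)\le R$ in the positive case and $\Delta(\kappa\gamma)>\rho R$ in the negative case.

The input can be simulated in polynomial time to within $o(1)$ in total variation. Draw the types, toss a fair coin for each subject of type $0$, and order the failures uniformly at random. Running the supposed algorithm and comparing the norm of its output with $\rho R$ then decides 3SAT with probability at least $2/3-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
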